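\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Regularized SDDP and minimum variance]{Regularized Stochastic Dual Dynamic Programming and optimal policies of minimum variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularized Stochastic Dual Dynamic Programming algorithm SDDP-REG uses one prox-center for all the nodes of a stage. The accumulation points of its policies are known to be optimal. We ask whether these policies converge and which optimal policy they select. For linear problems and averaged prox-centers, we show that the whole sequence converges almost surely, for all positive vanishing penalties, to an optimal policy that minimizes the variance of the decisions stage by stage. With the last trial point as prox-center, the long-run variance is at most four times the corresponding minimum, and the factor four is sharp. For nonlinear problems the selection property fails: on a second-order cone program, SDDP-REG converges to the optimal policy of largest variance. We repair this by adding the penalty, minus a suitable constant, to the backward pass. On convex nonlinear problems the new algorithm produces valid cuts, and its accumulation points minimize the total variance among all optimal policies. For semialgebraic data the whole sequence converges.
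\end{abstract}

\maketitle

A multistage stochastic program can have many optimal policies. They share the same expected cost, but their decisions may vary across scenarios to very different degrees. Variability of the decisions is a recognized concern in applications of Stochastic Dual Dynamic Programming (SDDP) \cite{PP} to energy planning \cite{SSV}.

Asamov and Powell \cite{AP} regularized SDDP with a vanishing quadratic penalty in the forward pass. For tractability, all nodes of a stage share one prox-center, the last trial point. They proved that optimality is reached in finitely many iterations on linear problems, and stated that they do not aim at convergence of the centers. Guigues, Lejeune and Tekaya \cite{GLT} extended the method to convex problems under the name SDDP-REG, proposed weighted averages of the past trial points as centers, and proved that every accumulation point of the policies is optimal. The convergence theory of SDDP \cite{PG,GLP} and the more recent complexity bounds for SDDP and its variants \cite{Lan,ZS,BG,Lec} concern optimality and do not distinguish between optimal policies. To our knowledge, the following questions have not been studied:
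\begin{itemize}
\item[a)] Do the policies of SDDP-REG converge, and to which optimal policy?
\item[b)] How much does the answer depend on the prox-center?
\item[c)] Is the answer the same for linear and nonlinear problems?
\item[d)] Can one center per stage suffice to find the least variable optimal policy of a convex problem?
\end{itemize}
The link with variance is the identity $\E\|x_t-c\|^2=\Var(x_t)+\|\E x_t-c\|^2$. If a shared center $c$ learns the mean of the decision $x_t$, the expected penalty becomes a multiple of its variance. We obtain the following answers.
\begin{itemize}
\item[a)] \textbf{Averaged prox-centers minimize variance.} On linear problems the whole sequence of policies converges almost surely, at a polynomial rate. At each stage, the limit has the smallest variance that an optimal policy can have given the earlier decisions (Theorem \ref{thm:avg}). This holds however fast the penalties vanish.
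\item[b)] \textbf{The price of forgetting.} If the newest trial point has a fixed weight $\alpha\in(0,1]$, the policies need not converge. On linear problems their long-run variance at each stage is within a factor $4/(2-\alpha)^2$ of the minimum for the states visited, and this factor is sharp for every $\alpha$ (Theorem \ref{thm:geo}). It equals $4$ for the last trial point.
\item[c)] \textbf{Limits of forward regularization.} For a second-order cone program, SDDP-REG with averaged centers can converge to the optimal policy of \emph{largest} variance (Proposition \ref{prop:conic}). Even for linear problems, its total variance can be any large multiple of the minimum (Proposition \ref{prop:greedy}).
\item[d)] \textbf{SDDP-MV: minimum total variance.} We penalize both passes and shift the penalty so that the stage costs increase from one iteration to the next. All cuts then remain valid although the centers move. The accumulation points minimize the total variance over all optimal policies, and for semialgebraic data the whole sequence converges (Theorem \ref{thm:mv}). The state dimension and the number of subproblems per iteration are unchanged.
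\end{itemize}

Several ingredients are classical. Vanishing penalties are a standard way to select a minimizer \cite{Att}, and small penalties are exact for linear programs \cite{MM}. Projections with vanishing relaxation lead to least-squares solutions of inconsistent systems \cite{CEG,Ber}. Auxiliary parameters are used in \cite{LN} to make a variance objective amenable to dynamic programming. Other borrowed arguments are credited where they occur.

Section \ref{sec:setting} describes the problem and SDDP-REG. Section \ref{sec:linear} treats linear problems and section \ref{sec:mv} presents SDDP-MV, whose convergence is proved in the Appendix. Section \ref{sec:ex} contains the examples.

Our notation is the following:
\par - $\|\cdot\|$ is the Euclidean norm, $\Pi(c,A)$ is the projection of $c$ on a closed convex set $A$, and $A^\varepsilon=\{u:\dist(u,A)\le\varepsilon\}$.
\par - $\E$ is the expectation over the scenario tree, for a fixed run of the algorithm. The symbol $\mathbf E$ and the words ``almost surely'' refer to the samples drawn by the algorithm.
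\par - $\Var(Z)=\E\|Z-\E Z\|^2$.
\par - In $O(k^{-\delta})$, the exponent $\delta>0$ and the constant may depend on the problem and on the run, and may change from line to line.

\section{Regularized stochastic dual dynamic programming}\label{sec:setting}

\subsection{Problem formulation and assumptions}

A policy is a vector $x=(x_1,\dots,x_T)$ in which $x_t$ is an $\R^n$-valued function of $(\xi_1,\dots,\xi_t)$, that is, one decision for each node of stage $t$. Given $x_0$, let $\cP$ be the set of policies with $x_t\in X_t(x_{t-1},\xi_t)\subset\cX_t$ at every node. We consider the problem
\[
J^*=\min_{x\in\cP}J(x),\qquad J(x)=\E\sum_{t=1}^Tf_t(x_{t-1},x_t,\xi_t),
\]
and denote its solution set by $\cS$. We put $\cX_0=\{x_0\}$ and $\cX=\cX_1\times\dots\times\cX_T$, and let $D$ be the diameter of $\cX$. Throughout we assume:
\begin{itemize}
\item[(H1)] $\xi_1$ is deterministic and $\xi_2,\dots,\xi_T$ are independent with finite supports. The scenarios $\xi^1,\xi^2,\dots$ sampled by the algorithm are independent copies of $(\xi_1,\dots,\xi_T)$.
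\end{itemize}
We also assume one of the following, for every $t$ and every value $\xi$ of $\xi_t$. The first is implied by the assumptions of \cite{GLT}. The second describes linear problems.
\begin{itemize}
\item[(H2)] $\cX_t$ is nonempty, convex and compact, $X_t(\cdot,\xi)$ has a closed convex graph, and $f_t(\cdot,\cdot,\xi)$ is proper, convex and lower semicontinuous. For some $\varepsilon>0$, $f_t(\cdot,\cdot,\xi)$ is finite on $\cX_{t-1}^\varepsilon\times\cX_t$ and $X_t(u,\xi)\neq\emptyset$ for $u\in\cX_{t-1}^\varepsilon$.
\item[(H2')] $\cX_t$ is a polytope, $X_t(\cdot,\xi)$ has a convex polyhedral graph, $f_t(\cdot,\cdot,\xi)$ is linear, and $X_t(u,\xi)\ne\emptyset$ for $u\in\cX_{t-1}$. Cuts are computed from basic dual solutions.
\end{itemize}
The dynamic programming equations are $\cQ_{T+1}\equiv0$ and
\begin{equation}\label{eq:dp}
\fQ_t(u,\xi)=\min_{v\in X_t(u,\xi)}\{f_t(u,v,\xi)+\cQ_{t+1}(v)\},\qquad \cQ_t(u)=\E\,\fQ_t(u,\xi_t).
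\end{equation}
Let $S_t(u,\xi)$ be the set of minimizers in \eqref{eq:dp}. Every node has positive probability, so $x\in\cS$ if and only if $x_t\in S_t(x_{t-1},\xi_t)$ at every node.

The total variance of a policy is $V(x)=\sum_t\Var(x_t)$, and we set $V^*=\min_{\cS}V$. We call $x\in\cS$
\begin{itemize}
\item \emph{variance-minimal} if $V(x)=V^*$;
\item \emph{stagewise variance-minimal} if $\Var(x_t)\le\Var(y_t)$ for every $t$ and every $y\in\cS$ that coincides with $x$ before stage $t$.
\end{itemize}

\subsection{Algorithm}\label{sec:alg}

We recall the method of \cite{GLT}, with recursively averaged centers.

\medskip
\noindent\textbf{SDDP-REG.}
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} Choose $c^1\in\cX$ and constants $\cQ_t^0\le\min_{\cX_{t-1}}\cQ_t$ for $t=2,\dots,T$. Let $\cQ_{T+1}^k\equiv0$ for all $k$, and set $k=1$.
\item[Step 2)] \textbf{Forward pass.} The policy $x^k$ is defined by $x_0^k=x_0$ and
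\[
x_t^k\in\mathop{\argmin}_{v\in X_t(x_{t-1}^k,\xi_t)}\big\{f_t(x_{t-1}^k,v,\xi_t)+\cQ_{t+1}^{k-1}(v)+\lambda_{t,k}\|v-c_t^k\|^2\big\}.
\]
Evaluate it along the scenario $\xi^k$ only, which gives the trial points $\tilde x^k=(\tilde x_1^k,\dots,\tilde x_T^k)$.
\item[Step 3)] \textbf{Backward pass.} For $t=T,\dots,2$, compute an affine minorant $\mathcal C_t^k$ of
\begin{equation}\label{eq:back}
u\mapsto\E\min_{v\in X_t(u,\xi_t)}\{f_t(u,v,\xi_t)+\cQ_{t+1}^k(v)\}
\end{equation}
that is exact at $\tilde x_{t-1}^k$, and set $\cQ_t^k=\max\{\cQ_t^{k-1},\mathcal C_t^k\}$.
\item[Step 4)] Set $c^{k+1}=(1-\alpha_k)c^k+\alpha_k\tilde x^k$, increase $k$ by one and return to Step 2).
\end{itemize}
Ties are broken without using future samples, so $x^k$ is determined by $\xi^1,\dots,\xi^{k-1}$. By induction, $\cQ_t^k\le\cQ_t$ on $\cX_{t-1}$.

\subsection{Prox-centers and penalizations}

We always take $\alpha_1=1$. The choice $\alpha_k=1/k$ gives the \emph{averaged centers} $c^k=\frac1{k-1}\sum_{j<k}\tilde x^j$ of \cite{GLT}. The choice $\alpha_k=\alpha\in(0,1]$ for $k\ge2$ gives geometric weights, and $\alpha=1$ gives the last trial point. For SDDP-REG we assume:
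\begin{itemize}
\item[(H3)] The penalties $\lambda_{t,k}\ge0$ are deterministic, positive for $k\ge2$, and tend to $0$ as $k\to\infty$.
\end{itemize}
This covers the schedules $\rho^k$ and $k^{-2}$ of \cite{GLT}. There the last stage is not penalized. Penalizing it changes neither the cuts nor the decisions of the earlier stages, so under that convention our results hold for stages $1,\dots,T-1$, and our examples apply after a trivial stage is appended.

If $(\zeta^k)$ is a bounded martingale difference sequence, then $\sum_kk^{-2/3}\zeta^k$ is bounded in $L^2$ and converges almost surely. Summation by parts then gives
\begin{equation}\label{eq:mart}
\sum_{j\le k}\zeta^j=O(k^{2/3}),\qquad\sum_{j\ge k}\zeta^j/j=O(k^{-1/3}).
\end{equation}
This lets us remove the sampling noise from the centers and argue run by run.

\begin{lemma}\label{lem:noise}
With averaged centers, almost surely there is a sequence $(d^k)$ such that
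\[
d^k-c^k=O(k^{-1/3}),\qquad d^{k+1}=d^k+\tfrac1k(\E x^k-c^k).
\]
\end{lemma}
\begin{proof}
By (H1), the vectors $\zeta^k=\tilde x^k-\E x^k$ are bounded martingale differences. Take $d^k=c^k+\sum_{j\ge k}\zeta^j/j$.
\end{proof}

\section{Convergence analysis of SDDP-REG for linear problems}\label{sec:linear}

In this section (H1), (H2') and (H3) hold. We use two known facts.
\begin{itemize}
\item With basic dual solutions only finitely many distinct cuts are generated, whatever the trial points \cite{PG,AP}. Hence $\cQ_t^k$ equals a polyhedral function $\hat\cQ_t\le\cQ_t$, depending on the run, for all large $k$.
\item Hoffman's bound \cite{Hof}: for every matrix $B$ there is $\kappa$ such that $\dist(v,\{w:Bw\le b\})\le\kappa\|(Bv-b)^+\|$ for all $v$ and all $b$ for which the set is nonempty.
\end{itemize}

\subsection{Reduction to projections}

Let $\hat\fQ_t(u,\xi)$ and $\hat S_t(u,\xi)$ be the optimal value and the solution set of \eqref{eq:dp} with $\hat\cQ_{t+1}$ in place of $\cQ_{t+1}$. Since $\hat\cQ_{t+1}\le\cQ_{t+1}$,
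\begin{equation}\label{eq:incl}
\hat\fQ_t(u,\xi)=\fQ_t(u,\xi)\quad\Longrightarrow\quad S_t(u,\xi)\subset\hat S_t(u,\xi).
\end{equation}
Both value functions are polyhedral in $u$, hence Lipschitz on $\cX_{t-1}$. The polytope $\hat S_t(u,\xi)$ is described by a linear system whose matrix does not depend on $u$ and whose right-hand side is affine in $(u,\hat\fQ_t(u,\xi))$. Hoffman's bound therefore gives $\kappa>0$ such that, for $u,u'\in\cX_{t-1}$ and $v\in X_t(u,\xi)$,
\begin{equation}\label{eq:sharp}
\dist(v,\hat S_t(u,\xi))\le\kappa\big[f_t(u,v,\xi)+\hat\cQ_{t+1}(v)-\hat\fQ_t(u,\xi)\big],
\end{equation}
and such that the Hausdorff distance $d_H$ between $\hat S_t(u,\xi)$ and $\hat S_t(u',\xi)$ is at most $\kappa\|u-u'\|$.

For closed convex sets $A,A'\subset\cX_t$ and $c\in\cX_t$ we also have
\begin{equation}\label{eq:holder}
\|\Pi(c,A)-\Pi(c,A')\|^2\le2D\,d_H(A,A').
\end{equation}
Indeed, if $a,a'$ are the two projections, then $\langle c-a,a'-a\rangle$ and $\langle c-a',a-a'\rangle$ are each at most $D\,d_H(A,A')$, and their sum is $\|a-a'\|^2$.

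\begin{lemma}\label{lem:proj}
For any weights $\alpha_k\in(0,1]$, almost surely, for all large $k$ the policy $x^k$ is optimal and, at every node, $\hat\fQ_t(x_{t-1}^k,\xi_t)=\fQ_t(x_{t-1}^k,\xi_t)$ and
\[
x_t^k=\Pi\big(c_t^k,\hat S_t(x_{t-1}^k,\xi_t)\big)=\Pi\big(c_t^k,S_t(x_{t-1}^k,\xi_t)\big).
\]
\end{lemma}
\begin{proof}
Take $k$ so large that the approximations no longer change and $2\kappa D\lambda_{t,k}<1$ for all $t$. Let $v'$ be the projection of $v=x_t^k$ on $\hat S_t(x_{t-1}^k,\xi_t)$. Comparing $v$ with $v'$ in the forward problem and using \eqref{eq:sharp}, we get
\[
\|v-v'\|\le\kappa\lambda_{t,k}\big(\|v'-c_t^k\|^2-\|v-c_t^k\|^2\big)\le2\kappa D\lambda_{t,k}\|v-v'\|.
\]
Thus $v\in\hat S_t(x_{t-1}^k,\xi_t)$. Since $\lambda_{t,k}>0$, it is the point of this set closest to $c_t^k$.

Let $B_k$ be the event that, for some $t\ge2$, the decision $u$ of $x^k$ at some node of stage $t-1$ satisfies
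\[
\cQ_t^{k-1}(u)<\E\min_{v\in X_t(u,\xi_t)}\{f_t(u,v,\xi_t)+\cQ_{t+1}^{k-1}(v)\}.
\]
This event is determined by $\xi^1,\dots,\xi^{k-1}$. When it occurs, $\xi^k$ visits such a node with conditional probability at least the smallest scenario probability, and then $\cQ_t^k\ne\cQ_t^{k-1}$. By the conditional Borel--Cantelli lemma, almost surely only finitely many $B_k$ occur.

Now let $k$ be large and suppose that $\hat\cQ_{t+1}(x_t^k)=\cQ_{t+1}(x_t^k)$ at all nodes of stage $t$, as is the case for $t=T$. Then
\[
\fQ_t(x_{t-1}^k,\xi_t)\ge\hat\fQ_t(x_{t-1}^k,\xi_t)=f_t(x_{t-1}^k,x_t^k,\xi_t)+\cQ_{t+1}(x_t^k)\ge\fQ_t(x_{t-1}^k,\xi_t).
\]
So the two values agree and $x_t^k\in S_t(x_{t-1}^k,\xi_t)$. By \eqref{eq:incl}, $x_t^k$ is also the projection of $c_t^k$ on this smaller set. If $t\ge2$, the failure of $B_k$ gives $\hat\cQ_t(x_{t-1}^k)=\cQ_t(x_{t-1}^k)$, and backward induction completes the proof.
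\end{proof}

\subsection{Averaged prox-centers}

The sets on which stage $t$ projects move with the decisions of stage $t-1$. To pass from one stage to the next we need summable perturbations, and therefore a rate.

\begin{lemma}\label{lem:grad}
Let $A$ be a random nonempty polytope with finitely many values, and let $\phi(c)=\E\dist^2(c,A)$. If
\[
d^{k+1}=d^k+\tfrac1k\big(\E\,\Pi(d^k,A)-d^k\big)+O(k^{-1-\delta}),
\]
then $d^k-c^*=O(k^{-\delta'})$ for some $\delta'>0$ and some minimizer $c^*$ of $\phi$. Moreover $\E\,\Pi(c^*,A)=c^*$.
\end{lemma}
\begin{proof}
Put $r(c)=\Pi(c,A)-c$. The function $\phi$ is coercive and $\nabla\phi=-2\E r$. Fix a minimizer $\bar c$ and let $\bar r=r(\bar c)$, so that $\E\bar r=0$. Let $C$ be the intersection of the polytopes $A-\bar r$ over all outcomes. It contains $\bar c$. If $c'\in C$, then $\dist(c',A)\le\|\bar r\|$ for every outcome, and minimality of $\bar c$ forces equality. Hence $c'$ minimizes $\phi$ and $r(c')=\bar r$.

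Given $c$, let $c'=\Pi(c,C)$ and $g=\E r(c)$. The map $-r$ is firmly nonexpansive, so
\[
-\langle g,c-c'\rangle\ge\E\|r(c)-\bar r\|^2\ge\E\dist^2(c,A-\bar r)\ge\mu\|c-c'\|^2,
\]
where $\mu\in(0,1]$ comes from Hoffman's bound. The second term is also at least $\|g\|^2$, by Jensen's inequality. It follows that $\|g\|\le\|c-c'\|$ and
\[
\|c+g/k-c'\|^2\le\|c-c'\|^2+\tfrac1k\langle g,c-c'\rangle\le(1-\mu/k)\|c-c'\|^2.
\]
Thus $\Delta_k=\dist(d^k,C)$ satisfies $\Delta_{k+1}\le(1-\frac\mu{2k})\Delta_k+O(k^{-1-\delta})$. By induction, $\Delta_k=O(k^{-\delta'})$ for $0<\delta'<\min\{\delta,\mu/2\}$. Then $\|d^{k+1}-d^k\|\le\Delta_k/k+O(k^{-1-\delta})=O(k^{-1-\delta'})$, so $d^k$ converges to a point of $C$ at the stated rate.
\end{proof}

\begin{theorem}[Limit of SDDP-REG]\label{thm:avg}
Let (H1), (H2') and (H3) hold and use averaged centers. Almost surely there is a stagewise variance-minimal optimal policy $x^*$ such that
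\[
x^k-x^*=O(k^{-\delta}),\qquad c^k-\E x^*=O(k^{-\delta}).
\]
At every node, $x_t^*$ is the optimal decision closest to the mean $\E x_t^*$.
\end{theorem}
\begin{proof}
Fix a run for which Lemmas \ref{lem:noise} and \ref{lem:proj} hold. Suppose that $x_{t-1}^k-x_{t-1}^*=O(k^{-\delta})$ at all nodes of stage $t-1$, which is trivial for $t=1$. Put $A_t=\hat S_t(x_{t-1}^*,\xi_t)$. Lemma \ref{lem:proj}, the Lipschitz continuity of $\hat S_t$, and \eqref{eq:holder} give
\[
x_t^k=\Pi(c_t^k,A_t)+O(k^{-\delta})=\Pi(d_t^k,A_t)+O(k^{-\delta}).
\]
By Lemma \ref{lem:noise}, $(d_t^k)$ satisfies the recursion of Lemma \ref{lem:grad}. Hence $c_t^k$ and $x_t^k$ converge at a polynomial rate to $c_t^*$ and $x_t^*=\Pi(c_t^*,A_t)$, with
\[
\E x_t^*=c_t^*,\qquad\Var(x_t^*)=\min_c\E\dist^2(c,A_t).
\]
By induction this holds for all $t$. The limit $x^*$ is optimal because $\cS$ is closed.

Letting $k\to\infty$ in Lemma \ref{lem:proj} gives $\hat\fQ_t(x_{t-1}^*,\xi_t)=\fQ_t(x_{t-1}^*,\xi_t)$. By \eqref{eq:incl}, $x_t^*\in S_t(x_{t-1}^*,\xi_t)\subset A_t$, which proves the last assertion. Finally, if $y\in\cS$ coincides with $x^*$ before stage $t$, then $y_t\in A_t$ at every node, and
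\[
\Var(y_t)\ge\E\dist^2(\E y_t,A_t)\ge\Var(x_t^*).\qedhere
\]
\end{proof}

\subsection{Geometric weights and the last trial point}

Take $T=2$, zero costs, and three equally likely second-stage feasible sets $\{0\}$, $\{1\}$ and $[0,1]$. For $k\ge2$ the decision at the third node equals the center. It tends to $1/2$ with averaged centers, but with a fixed weight $\alpha$ it has both $0$ and $1$ as accumulation points. For fixed weights we therefore study long-run averages. Let
\[
\sigma_{t,K}^2=\min_{c\in\cX_t}\frac1K\sum_{k=1}^K\E\dist^2\big(c,S_t(x_{t-1}^k,\xi_t)\big).
\]
This is the smallest variance of an optimal decision at stage $t$ when the earlier stages follow one of $x^1,\dots,x^K$, chosen uniformly at random. If the optimal first-stage decision is unique, Lemma \ref{lem:proj} shows that $\sigma_{2,K}^2\to\min_{y\in\cS}\Var(y_2)$.

\begin{theorem}\label{thm:geo}
Let (H1), (H2') and (H3) hold, and let $\alpha_k=\alpha\in(0,1]$ for $k\ge2$. Almost surely, for every $t$,
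\[
\frac1K\sum_{k=1}^K\Var(x_t^k)\le\frac4{(2-\alpha)^2}\,\sigma_{t,K}^2+o(1).
\]
For each $\alpha$, no smaller constant is valid for all problems, even with $T=2$.
\end{theorem}

The inequality adapts an argument from online regression \cite{CLW,Cra}, where the data are chosen by an adversary. The second assertion shows that independent sampling does not improve the constant.

\begin{proof}
Write $\tilde S^k=S_t(\tilde x_{t-1}^k,\xi_t^k)$ and $r^k=\tilde x_t^k-c_t^k$. For large $k$ we have $\tilde x_t^k=\Pi(c_t^k,\tilde S^k)$, so $\langle r^k,\tilde x_t^k-a\rangle\le0$ for all $a\in\tilde S^k$. Given $c\in\cX_t$, take $a=\Pi(c,\tilde S^k)$ to get $\langle r^k,c_t^k-c\rangle\le-\|r^k\|^2+\|r^k\|\dist(c,\tilde S^k)$. Since $c_t^{k+1}=c_t^k+\alpha r^k$,
\begin{align*}
\|c_t^{k+1}-c\|^2-\|c_t^k-c\|^2&\le-\alpha(2-\alpha)\|r^k\|^2+2\alpha\|r^k\|\dist(c,\tilde S^k)\\
&\le-\frac{\alpha(2-\alpha)}2\|r^k\|^2+\frac{2\alpha}{2-\alpha}\dist^2(c,\tilde S^k).
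\end{align*}
Summing gives, uniformly in $c\in\cX_t$,
\[
\sum_{k\le K}\|r^k\|^2\le\frac4{(2-\alpha)^2}\sum_{k\le K}\dist^2(c,\tilde S^k)+O(1).
\]
By \eqref{eq:mart}, replacing each term by its conditional expectation given $\xi^1,\dots,\xi^{k-1}$ changes the sums by $o(K)$. This holds simultaneously on a countable dense set of points $c$, and so uniformly on $\cX_t$, because the terms are $2D$-Lipschitz in $c$. The conditional expectation of $\|r^k\|^2$ is $\E\|x_t^k-c_t^k\|^2\ge\Var(x_t^k)$. Minimizing over $c$ proves the inequality. Sharpness follows from Proposition \ref{prop:sharp} and Fatou's lemma, the variances being bounded.
\end{proof}

\section{Regularization of both passes: Algorithm and convergence}\label{sec:mv}

\subsection{Algorithm}

We now assume (H1) and (H2). In SDDP-REG a stage ignores the variance that its decision causes later, because the cuts do not contain the penalty. If the penalty is simply added to the backward pass, old cuts can become invalid when the penalty decreases or the centers move. Subtracting a constant removes this difficulty. Fix $\lambda_1>0$ and let
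\begin{gather*}
\lambda_k=\lambda_1e^{-\sqrt{\ln k}},\qquad b_k=D^2\Big(\lambda_k+2\sum_{j\ge k}\frac{\lambda_j}j\Big),\\
f_t^k(u,v,\xi)=f_t(u,v,\xi)+\lambda_k\|v-c_t^k\|^2-b_k.
\end{gather*}
We only use that $(\lambda_k)$ is decreasing and that, for every $\theta>0$,
\begin{equation}\label{eq:sched}
\lambda_k-\lambda_{k+1}=O(1/k),\qquad k^\theta\lambda_k\to\infty,\qquad\sum_k\lambda_k^\theta/k<\infty.
\end{equation}
In particular $b_k\to0$. Let $\underline f$ be a common lower bound of the functions $f_t-b_1$ on the sets $\cX_{t-1}\times\cX_t$.

\medskip
\noindent\textbf{SDDP-MV (Minimum Variance SDDP).} Run the algorithm of section \ref{sec:alg} with $\cQ_t^0\equiv(T-t+1)\underline f$, $\lambda_{t,k}=\lambda_k$ and $\alpha_k=1/k$, and with $f_t^k$ in place of $f_t$ in \eqref{eq:back}.
\medskip

Any subgradients may be used for the cuts. Lemma \ref{lem:noise} holds with the same proof.

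\subsection{Convergence analysis}

Define
\[
g_t^k(u,\xi)=\min_{v\in X_t(u,\xi)}\{f_t^k(u,v,\xi)+\cQ_{t+1}^{k-1}(v)\},\qquad G_t^k(u)=\E\,g_t^k(u,\xi_t),
\]
and $\ell_k=G_1^k(x_0)$. The decisions of $x^k$ attain these minima.

\begin{lemma}\label{lem:valid}
The following hold for SDDP-MV.
\begin{itemize}
\item[(a)] On $\cX_{t-1}^\varepsilon\times\cX_t$ we have $f_t-b_k\le f_t^k\le f_t^{k+1}\le f_t$, and $f_t^{k+1}-f_t^k=O(1/k)$ uniformly.
\item[(b)] For $t\ge2$, $\cQ_t^{k-1}\le G_t^k\le\cQ_t$ on $\cX_{t-1}$ and $\cQ_t^k(\tilde x_{t-1}^k)\ge G_t^k(\tilde x_{t-1}^k)$. Also $\ell_k\le\ell_{k+1}\le J^*$.
\item[(c)] There is a deterministic $L$ such that all $g_t^k(\cdot,\xi)$ and $\cQ_t^k$ are $L$-Lipschitz on $\cX_{t-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $0\le\lambda_k\|v-c_t^k\|^2\le b_k$. Since $\|c_t^{k+1}-c_t^k\|\le D/k$,
\[
\big|\lambda_{k+1}\|v-c_t^{k+1}\|^2-\lambda_k\|v-c_t^k\|^2\big|\le(\lambda_k-\lambda_{k+1})D^2+\frac{2\lambda_kD^2}k=b_k-b_{k+1}.
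\]
Hence $0\le f_t^{k+1}-f_t^k\le2(b_k-b_{k+1})=O(1/k)$.

(b) By (a), the function supported by $\mathcal C_t^k$ lies between $G_t^k$ and $G_t^{k+1}$. Also $\cQ_t^0\le G_t^1$ by the choice of $\underline f$. This gives $\cQ_t^{k-1}\le G_t^k$ and the inequality at the trial point. The bounds $G_t^k\le\cQ_t$ and $\ell_k\le J^*$ follow by backward induction on $t$, and $\ell_k$ is nondecreasing because $f_1^k$ and $\cQ_2^{k-1}$ are.

(c) By (H2) and backward induction, $\fQ_t(\cdot,\xi)$ is convex and finite on $\cX_{t-1}^\varepsilon$, hence bounded on $\cX_{t-1}^{\varepsilon/2}$. The optimal values of the forward and backward subproblems with cost $f_t^k$ are finite convex functions on $\cX_{t-1}^\varepsilon$. They are at most $\fQ_t(\cdot,\xi)$ there, and at least $(T-t+1)\underline f$ on $\cX_{t-1}$. Their subgradients at points of $\cX_{t-1}$, and hence the slopes of the cuts, are therefore uniformly bounded.
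\end{proof}

By (b), all cuts are valid for the original problem and $\ell_k$ is a lower bound on $J^*$.

\begin{theorem}[Convergence of SDDP-MV]\label{thm:mv}
Let (H1) and (H2) hold. Almost surely:
\begin{itemize}
\item[(i)] $\ell_k\uparrow J^*$ and $J(x^k)-J^*=o(\lambda_k)$.
\item[(ii)] Every accumulation point of $(x^k)$ is a variance-minimal optimal policy. Moreover $V(x^k)\to V^*$, and $x^k-\E x^k$ converges to a limit that depends only on the problem.
\item[(iii)] If the functions $f_t(\cdot,\cdot,\xi)$ and the graphs of $X_t(\cdot,\xi)$ are semialgebraic, then $(x^k)$ converges.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Part (iii) covers all linear and second-order cone problems that satisfy (H2).

\section{Examples}\label{sec:ex}

In all the examples $\cX_1=\{0\}$, $f_1=0$ and $\cQ_t^0\equiv0$.

\subsection{Sharpness of the factor $4/(2-\alpha)^2$}

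\begin{proposition}\label{prop:sharp}
Let $\alpha\in(0,1]$ and $\beta<4/(2-\alpha)^2$. There is a linear problem with $T=2$ on which SDDP-REG with weight $\alpha$ has $\sigma_{2,K}^2=1$ for all $K$ and $\liminf_k\mathbf E\Var(x_2^k)>\beta$.
\end{proposition}
\begin{proof}
Take $0<\nu<\sqrt{\alpha/(2-\alpha)}$, $\eta\in(0,1)$ and $n\ge(\nu\eta)^{-2}$. Let $\mathbb B$ be the ball of radius $1/\nu$ about the origin of $\R^n$, and let $\xi_2=(i,s)$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$. Consider the cones
\[
K_{i,s}=\{v:sv_i\ge1+\nu\|v-v_ie_i\|\},
\]
where $e_i$ is the $i$-th unit vector. By the argument for \eqref{eq:holder}, there are polytopes $A_{i,s}$ with $se_i\in A_{i,s}\subset K_{i,s}\cap\mathbb B$ and
\[
\|\Pi(c,A_{i,s})-\Pi(c,K_{i,s}\cap\mathbb B)\|\le\eta\quad\text{for all }c\in\mathbb B.
\]
Let these be the second-stage feasible sets, let $\cX_2$ be the convex hull of their union, and let all costs vanish. Then $x_2^k=\Pi(c_2^k,A_{\xi_2})$ for $k\ge2$.

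The random vector $se_i$ has mean $0$ and norm $1$. By the Cauchy--Schwarz inequality, every feasible policy satisfies
\begin{equation}\label{eq:cs}
\Var(x_2)^{1/2}\ge\E\langle x_2,se_i\rangle\ge1,
\end{equation}
with equality for $x_2=se_i$. Thus $\sigma_{2,K}^2=1$.

First suppose that $c\in\mathbb B$ has $c_i=0$, and let $\rho=\|c\|$. Its projection on $K_{i,s}$ has component $p(\rho)$ along $c$ and $\tau(\rho)$ along $se_i$, where
\[
p(\rho)=\frac{(\rho-\nu)^+}{1+\nu^2},\qquad\tau(\rho)=1+\nu p(\rho).
\]
Both functions are nondecreasing and $1$-Lipschitz, and $p^2+\tau^2=\nu^{-2}$ at $\rho=1/\nu$. So this point is also the projection on $K_{i,s}\cap\mathbb B$. The norm of $(1-\alpha)c+\alpha\Pi(c,K_{i,s})$ is
\[
h(\rho)=\big\|\big((1-\alpha)\rho+\alpha p(\rho),\ \alpha\tau(\rho)\big)\big\|.
\]
Differentiating the vector inside the norm shows that $h$ is $q$-Lipschitz, with $q^2=1-\alpha(2-\alpha)\nu^2/(1+\nu^2)<1$. For $\rho\ge\nu$ we have $p=\rho-\nu\tau$ and $\tau=(1+\nu\rho)/(1+\nu^2)$, which give
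\[
h(\rho)^2=\rho^2+\alpha\tau(\rho)\big(\alpha-(2-\alpha)\nu\rho\big).
\]
Hence $h$ has the fixed point
\[
\rho^*=\frac\alpha{(2-\alpha)\nu}\in[\nu,1/\nu],\qquad\text{with}\quad\tau(\rho^*)=\frac2{(2-\alpha)(1+\nu^2)}.
\]

Now let $c=c_2^k$ with $k\ge2$, let $\rho_k=\|c\|$, and compare $c$ with $c-c_ie_i$. Projections are nonexpansive, so at the node $(i,s)$ we have $\langle x_2^k,se_i\rangle\ge\tau(\rho_k)-2|c_i|-\eta$. If this node is sampled, then likewise
\[
|\rho_{k+1}-\rho^*|\le q|\rho_k-\rho^*|+2|c_i|+\eta.
\]
The mean of $|c_i|$ over $i$ is at most $1/(\nu\sqrt n)\le\eta$. Therefore $\limsup_k\mathbf E|\rho_k-\rho^*|\le3\eta/(1-q)$, and \eqref{eq:cs} yields
\[
\liminf_k\mathbf E\big[\Var(x_2^k)^{1/2}\big]\ge\frac2{(2-\alpha)(1+\nu^2)}-3\eta-\frac{3\eta}{1-q}.
\]
Choose $\nu$ small, then $\eta$ small, and apply Jensen's inequality.
\end{proof}

\subsection{Stagewise and total variance}

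\begin{proposition}\label{prop:greedy}
For every $N\ge1$ there is a linear problem with $T=3$, $n=2$ and $V^*\le1$ on which SDDP-REG with averaged centers converges almost surely to a policy of total variance $N^2$.
\end{proposition}
\begin{proof}
Let $\xi_2,\xi_3$ be independent uniform signs and let all costs vanish. The constraints are $x_2=(u,\xi_2(1-u))$ with $0\le u\le1$, and $x_3=(N\xi_3u,0)$. The sets $\cX_2,\cX_3$ are large enough boxes. The policy $u\equiv0$ has $V=1$. The only policy with $\Var(x_2)=0$ is $u\equiv1$, which has $V=N^2$. By Theorem \ref{thm:avg}, it is the limit.
\end{proof}

\subsection{A second-order cone program}

\begin{proposition}\label{prop:conic}
There is a second-order cone representable problem satisfying (H1) and (H2), with $T=3$ and $n=2$, with the following property. For all penalties $\lambda_{t,k}=\lambda_k$ satisfying (H3), SDDP-REG with averaged centers converges almost surely to the optimal policy of largest variance, and this policy is not stagewise variance-minimal.
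\end{proposition}
\begin{proof}
Let $\cX_2=\{(s,w):s\ge0,\ s^2\le w\le1\}$. Stage 2 has two equally likely nodes. At the first, $x_2=(s,w)$ is free in $\cX_2$ and costs $w^2$. At the second, $x_2=(1,1)$ is imposed at no cost. At stage 3, $\xi_3$ is a uniform sign and $\cX_3=[1,2]\times[-2,2]$. The decision is $x_3=(y,\xi_3y)$ with $1\le y\le2$, and it costs $(2s^2/y-w)^+$. The choice $y=2$ shows that $\cQ_3=0$ on $\cX_2$, so every $\cQ_3^k$ is exact there.

A policy is optimal exactly when it takes $(0,0)$ at the first node and $y=2$ after the second. After the first node, $y$ is arbitrary. We always have $\Var(x_3)\le\E[(2-y)^2+y^2]\le4$, and the value $4$ is attained only by $y\equiv2$. Taking $y=1$ after the first node gives $11/4$.

Let $(s_k,w_k)$ be the decision of $x^k$ at the first node. Comparison with $(0,0)$ gives $w_k^2\le2\lambda_k$. Hence $(s_k,w_k)\to0$, and $c_2^k=(\bar s_k,\bar w_k)\to(\frac12,\frac12)$ by the law of large numbers. For large $k$ we have $\bar s_k>\sqrt{w_k}$, so $s_k=\sqrt{w_k}$. Then $s_k$ minimizes
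\[
s^4+\lambda_k\big[(s-\bar s_k)^2+(s^2-\bar w_k)^2\big]
\]
over $[0,1]$. The derivative at $0$ is negative, so $s_k$ is a stationary point, which gives $s_k^3\sim\lambda_k/4$.

Let $y_k$ be the decision at either child of the first node. Comparison with $y=2$ gives $s_k^2(2/y_k-1)\le\lambda_kD^2$, so $2/y_k-1=O(\lambda_k^{1/3})$. After the second node the same comparison gives $2/y_k-1=O(\lambda_k)$. Thus the limit is $y\equiv2$.
\end{proof}

On the last two problems SDDP-MV converges to a variance-minimal policy, by Theorem \ref{thm:mv}.

\section{Conclusion}

A shared prox-center was introduced to keep regularization tractable, but it also governs which optimal policy is computed. On linear problems, averaging minimizes variance stage by stage, and the last trial point loses a factor of up to four. With a shifted penalty in the backward pass, one center per stage is enough to minimize the total variance over the optimal policies of a convex problem.

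Our results are asymptotic. The exponents in the proofs can be very small, the penalties of SDDP-MV decrease slowly, and we have not tested its practical speed. We do not know whether Theorem \ref{thm:mv}-(ii) holds for every polynomially decreasing schedule, or whether (iii) holds without the semialgebraic assumption.

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{thm:mv}.} We give the finite-dimensional space of policies the norm $\tn y=(\E\sum_t\|y_t\|^2)^{1/2}$, and view a vector $c\in\R^{nT}$ as a constant policy. Then $\tn{y-c}^2=V(y)+\|\E y-c\|^2$. The set $\cP$ is convex and compact, and $J$ is finite, convex and lower semicontinuous on it. Let $z^k$ be the unique minimizer over $\cP$ of
\[
J_k(y)=\E\sum_tf_t^k(y_{t-1},y_t,\xi_t)=J(y)+\lambda_k\tn{y-c^k}^2-Tb_k,
\]
and put $\gamma_k=J_k(z^k)-\ell_k$. Steps 1 and 2 show that $x^k$ tracks $z^k$ at every large iteration. Steps 3 to 5 identify the limits of $z^k$. All estimates hold almost surely.

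\medskip
\emph{Step 1: $\gamma_k=O(k^{-\delta})$.} For $y\in\cP$ define
\[
a_t^k(y)=f_t^k(y_{t-1},y_t,\xi_t)+\cQ_{t+1}^{k-1}(y_t)-g_t^k(y_{t-1},\xi_t),\qquad e_t^k=G_t^k-\cQ_t^{k-1}.
\]
Both are nonnegative, the second by Lemma \ref{lem:valid}-(b). Since $\xi_t$ is independent of $y_{t-1}$, telescoping gives
\begin{equation}\label{eq:gap}
J_k(y)-\ell_k=\sum_{t=1}^T\E\,a_t^k(y)+\sum_{t=2}^T\E\,e_t^k(y_{t-1}).
\end{equation}
As $a_t^k(x^k)=0$, we obtain $0\le\gamma_k\le\sum_{t\ge2}\E\,e_t^k(x_{t-1}^k)$. For fixed costs, this gap identity and the count of residuals that follows are used by Lecl\`ere \cite{Lec}, building on \cite{Efr}.

For $0<h\le1$, take an $h$-net $W\subset\cX_{t-1}$ with $O(h^{-n})$ points. By Lemma \ref{lem:valid}-(b),(c),
\[
e_t^k(\tilde x_{t-1}^k)\le(\cQ_t^k-\cQ_t^{k-1})(\tilde x_{t-1}^k)\le2Lh+\sum_{w\in W}(\cQ_t^k-\cQ_t^{k-1})(w).
\]
Since $\cQ_t^0\le\cQ_t^k\le\cQ_t$, the sum over $k\le K$ is $O(Kh+h^{-n})$, which is $O(K^{n/(n+1)})$ for $h=K^{-1/(n+1)}$. The variables $e_t^k(\tilde x_{t-1}^k)-\E\,e_t^k(x_{t-1}^k)$ are bounded martingale differences. So \eqref{eq:mart} gives
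\[
\sum_{k\le K}\gamma_k=O(K^{1-2\delta_0}),\qquad 2\delta_0=\min\{1/(n+1),1/3\}.
\]
By Lemma \ref{lem:valid}-(a),(b), we also have $\gamma_{k+1}\le\gamma_k+O(1/k)$. Comparing $\gamma_K$ with each of the last $N=\lceil K^{1-\delta_0}\rceil$ terms and averaging, we find
\[
\gamma_K\le\frac1N\sum_{k\le K}\gamma_k+O(N/K)=O(K^{-\delta_0}).
\]

\medskip
\emph{Step 2: tracking.} Fix a node of stage $t$ and write $g=g_t^k(\cdot,\xi_t)$. The decision $(x_t^k+z_t^k)/2$ is feasible from the state $(x_{t-1}^k+z_{t-1}^k)/2$. The function $f_t^k(u,v,\xi_t)+\cQ_{t+1}^{k-1}(v)-\lambda_k\|v\|^2$ is jointly convex in $(u,v)$, so
\[
g\Big(\frac{x_{t-1}^k+z_{t-1}^k}2\Big)\le\frac{g(x_{t-1}^k)+g(z_{t-1}^k)+a_t^k(z^k)}2-\frac{\lambda_k}4\|x_t^k-z_t^k\|^2.
\]
The function $g$ is $L$-Lipschitz, and $\E\,a_t^k(z^k)\le\gamma_k$ by \eqref{eq:gap}. Hence
\[
\lambda_k\,\E\|x_t^k-z_t^k\|^2\le2\gamma_k+2L\big(\E\|x_{t-1}^k-z_{t-1}^k\|^2\big)^{1/2}.
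\]
By \eqref{eq:sched}, $1/\lambda_k$ grows more slowly than every power of $k$. Induction on $t$, starting from $x_0^k=z_0^k$, therefore gives the first of the estimates
\begin{equation}\label{eq:track}
\tn{x^k-z^k}=O(k^{-\delta}),\qquad J(x^k)\le J(z^k)+O(k^{-\delta}).
\end{equation}
For the second, apply \eqref{eq:gap} to $x^k$ and to $z^k$. Since $e_t^k$ is $2L$-Lipschitz, $J_k(x^k)\le J_k(z^k)+O(k^{-\delta})$, and the two penalty terms differ by $O(k^{-\delta})$.

\medskip
\emph{Step 3: the centers.} Let
\[
\Phi(c)=\min_{y\in\cS}\tn{y-c}^2=\min_{y\in\cS}\{V(y)+\|\E y-c\|^2\}.
\]
This function is continuous. Its minimum is $V^*$, attained exactly on the compact set $C$ of means of variance-minimal policies. Strong convexity of $J_k$ gives, for every $y\in\cS$,
\begin{equation}\label{eq:three}
\frac{J(z^k)-J^*}{\lambda_k}+\tn{z^k-c^k}^2+\tn{z^k-y}^2\le\tn{y-c^k}^2.
\end{equation}
In particular $J(z^k)\le J^*+\lambda_kD^2$. Define
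\[
\omega(s)=\max\{\dist(y,\cS):y\in\cP,\ J(y)\le J^*+s\},\qquad\epsilon_k=\omega(\lambda_kD^2).
\]
By compactness and lower semicontinuity, $\omega(s)\to0$ as $s\downarrow0$. Thus $\dist(z^k,\cS)\le\epsilon_k\to0$. Together with \eqref{eq:three}, this yields
\begin{equation}\label{eq:sand}
\Phi(c^k)-2D\epsilon_k\le\tn{z^k-c^k}^2\le\Phi(c^k)-\frac{J(z^k)-J^*}{\lambda_k}.
\end{equation}
Let $m\in C$, and use \eqref{eq:three} with a variance-minimal $y$ of mean $m$. We have $\tn{z^k-y}\ge\|\E z^k-m\|$ and $\tn{y-c^k}^2=V^*+\|c^k-m\|^2$, so
\[
2\langle\E z^k-c^k,c^k-m\rangle\le\|\E z^k-m\|^2-\|c^k-m\|^2\le V^*-\Phi(c^k)+2D\epsilon_k.
\]
With Lemma \ref{lem:noise} and \eqref{eq:track}, we obtain, uniformly in $m\in C$,
\begin{equation}\label{eq:fejer}
\|d^{k+1}-m\|^2\le\|d^k-m\|^2-\frac{\Phi(c^k)-V^*}k+\frac{2D\epsilon_k}k+O(k^{-1-\delta}).
\end{equation}
Put $u_k=\dist^2(d^k,C)$ and fix $\eta>0$. Since $d^k-c^k\to0$ and $\cX$ is compact, there is $\eta'>0$ such that, for large $k$, $u_k\ge\eta$ implies $\Phi(c^k)-V^*\ge2\eta'$. Taking for $m$ a point of $C$ closest to $d^k$, we then get $u_{k+1}\le u_k-\eta'/k$. In all cases $u_{k+1}\le u_k+o(1)$. As $\sum1/k$ diverges, $u_k<\eta$ infinitely often, and $\limsup u_k\le\eta$. Therefore $\dist(d^k,C)\to0$ and $\Phi(c^k)\to V^*$.

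\medskip
\emph{Step 4: proof of (i) and (ii).} We have $J^*-Tb_k-\gamma_k\le\ell_k\le J^*$, so $\ell_k\uparrow J^*$. By \eqref{eq:sand}, $J(z^k)-J^*\le2D\epsilon_k\lambda_k$. With \eqref{eq:track} and \eqref{eq:sched}, this proves (i).

Next, $\dist(z^k,\cS)\to0$ and $V(z^k)\le\tn{z^k-c^k}^2\le\Phi(c^k)\to V^*$. So every accumulation point of $(z^k)$ is a variance-minimal optimal policy, and by \eqref{eq:track} the same holds for $(x^k)$. For every such policy $y$, the vector $y-\E y$ is the unique element of least norm of the compact convex set $\{y'-\E y':y'\in\cS\}$. Hence $x^k-\E x^k$ converges to that element and $V(x^k)\to V^*$. This proves (ii).

\medskip
\emph{Step 5: proof of (iii).} By the Tarski--Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function of one variable that tends to $0$ as $s\downarrow0$ is $O(s^\theta)$ for some $\theta>0$ \cite{BCR}. So $\sum_k\epsilon_k/k<\infty$ by \eqref{eq:sched}. Since $\Phi\ge V^*$, inequality \eqref{eq:fejer} now shows that $\|d^k-m\|$ converges for every $m\in C$. By Step 3, $(d^k)$ has an accumulation point in $C$, so $d^k$ and $c^k$ converge to that point. Finally,
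\[
\|\E z^k-c^k\|^2=\tn{z^k-c^k}^2-V(z^k)\to0.
\]
Thus $\E x^k$ converges, and by (ii) so does $x^k$. \hfill$\square$

\end{document}
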